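\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{algorithm,algorithmic,float}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\St}{\mathbb{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{Averaging Instead of Learning the Spectral Basis: A Sharp Risk Bound for Plug-and-play Denoising of Eigenimages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Plug-and-play (PnP) methods for hyperspectral images often apply a pretrained denoiser with $k$ channels, such as a grayscale ($k=1$) or color ($k=3$) denoiser, to $r$ eigenimages in a fixed or learned orthogonal basis. In this paper, we study how much accuracy such a denoiser can deliver, assuming Gaussian noise and a known spectral subspace. We split its mean squared error per channel in a random basis into a linear part $a$ and a nonlinear part $b$, so that denoising each eigenimage once costs $r(a+b)$. For every image and every denoiser with finite error, we prove that averaging over bases costs at most $ra+(k+2)b$. We then prove lower bounds when the eigenimages are independent centered Gaussian images with a common unknown covariance, and errors are measured from the oracle Wiener filter. In this model, no learned basis improves on $r(a+b)$ to leading order, provided that the covariance and the Lipschitz constant of the denoiser are bounded and $a+b\gg r\log N$ for $N$ pixels. Moreover, in the worst case over denoisers with error budgets $a\ge r^{-3/2}b$, the minimax error among all estimators is $ra+(k+2-o(1))b$ as $r\to\infty$. Within the Gaussian model, we also treat known unequal variances and bound the absorption of rare, randomly placed anomalies of bounded contrast.
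\end{abstract}

\noindent{\bf Keywords}: Hyperspectral imaging, eigenimages, plug-and-play, Stiefel manifold, minimax risk.

\noindent{\bf Mathematics Subject Classification}: 68U10, 62C20, 60G15.

\section{Introduction}

A hyperspectral image (HSI) records one scene in hundreds of spectral bands. Removing its noise matters for anomaly detection, since an error in the estimated background may be reported as a target. Clean HSIs for training are scarce, whereas accurate denoisers for grayscale and color images are widely available. It is therefore natural to ask how well a denoiser with few channels can serve an image with many, and how it should be used.

Subspace methods give the standard answer. Zhuang and Bioucas-Dias~\cite{fasthyde} expand the HSI in an orthogonal spectral basis and denoise each coefficient image, called an eigenimage, separately. This approach was extended to anomaly detection in~\cite{rhyde}, and He et al.~\cite{ngmeet} refine the basis iteratively. Liu and Yu~\cite{liuyu} combine a learnable orthogonal basis, a group sparse anomaly term and the proximal denoiser of~\cite{hurault} in a plug-and-play proximal block coordinate descent (PnP-PBCD) method. They prove that its accumulation points are stationary. Their analysis does not address the statistical cost of treating the eigenimages separately.

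Such a cost should be expected. The eigenimages share their edges and textures, and a separate denoiser has to estimate this structure again from each of them. One can avoid this by training a network on HSIs~\cite{lai}, or by sharing the latent variables of an explicit Gaussian mixture across bands~\cite{teodoro}. Neither remedy applies to a pretrained denoiser that is available only through its outputs.

Averaging over a group of transformations does apply to such a denoiser. The idea goes back at least to cycle spinning~\cite{coifman}, and Terris et al.~\cite{terris} use it to stabilize PnP algorithms. For invariant data, averaging does not increase the risk, and the gain equals the squared norm of the non-equivariant component of the estimator~\cite{elesedy}. These facts do not say how much error remains, or whether another procedure could do better.

In this paper, we answer both questions for the group of spectral rotations. We assume that the spectral subspace and the Gaussian noise level $\sigma$ are known. With $a$ and $b$ denoting the linear and nonlinear parts of the error per channel, we prove the following results.
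\begin{itemize}
\item For every image and every $k$-channel denoiser with finite error, averaging over bases reduces the error from $r(a+b)$ to at most $ra+(k+2)b$. The nonlinear error is thus paid on $k+2$ eigenimages, however large $r$ is (Theorem~\ref{thm:main}).
\item For independent Gaussian eigenimages with a common bounded covariance and a Lipschitz denoiser, every learned basis still pays $(1-o(1))r(a+b)$ when $a+b\gg r\log N$, where $N$ is the number of pixels (Theorem~\ref{thm:learned}).
\item For Gaussian eigenimages with a common covariance, no estimator can guarantee less than $ra+kb$ from the values of $a$ and $b$. As $r\to\infty$ with $a\geq r^{-3/2}b$, the constant $k+2$ is optimal (Theorem~\ref{thm:minimax}).
\item For a grayscale denoiser and Gaussian eigenimages with known unequal variances, the nonlinear error of the $j$-th eigenimage can be multiplied by $3/(j+2)$. This order is optimal for sufficiently fast decaying variances and $b\ge2\sigma^2$ (Theorem~\ref{thm:unequal}).
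\item For equal variances and an accurate Lipschitz denoiser, the averaged denoiser reproduces the oracle residual at rare, randomly placed anomalies of contrast up to $\sigma\sqrt r/4$, up to an explicit error (Theorem~\ref{thm:anomaly}).
\end{itemize}

The upper bound rests on a spectral gap estimate. It is related to the variance drop lemma of~\cite{abbn}. Its induction on the dimension and its extremal fourth moment parallel the analysis of Kac's model in~\cite{ccl}. The interpretation resembles that of divide-and-conquer estimation~\cite{zdw}, where averaging reduces the variance and keeps the bias.

Section~\ref{sec:model} describes the model and section~\ref{sec:method} the averaged denoiser. Section~\ref{sec:analysis} contains the risk analysis, section~\ref{sec:applications} gives applications, and section~\ref{sec:conclusions} concludes.

\section{Statistical Model for Eigenimage Denoising}\label{sec:model}

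In this section, we describe the data and define the two parts of the denoising error.

\subsection{Notations}

Images with $N$ pixels are column vectors, and spectra are row vectors. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm of a matrix or tensor, and $\|\cdot\|_2$ for the operator norm. The Stiefel manifold is $\St_{r,k}=\{U\in\R^{r\times k}:U^\top U=I_k\}$, where $1\le k\le r$.

Throughout, $U$ is uniform on $\St_{r,k}$, so that $\E\,UU^\top=\frac kr I_r$. The matrices $G\in\R^{N\times r}$ and $g\in\R^{N\times k}$ have independent standard normal entries and are independent of $U$. Note that $(U,GU)$ and $(U,g)$ have the same law. For functions of $(U,g)$ or of $G$, the symbol $\|\cdot\|$ denotes the $L^2$ norm.

\subsection{Formulation for eigenimage denoising}

As in~\cite{liuyu}, a noisy HSI without anomalies is $\mathcal O=\mathcal Z\times_3E+\mathcal N$, where $E\in\St_{n_3,r}$ spans the spectral subspace and $\mathcal N$ is white Gaussian noise. Projecting onto $E$ and unfolding gives
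\begin{equation}\label{eq:model}
Y=Z+\sigma W\in\R^{N\times r},
\end{equation}
where $W$ is standard Gaussian. The columns of $Z$ are the eigenimages. Replacing $E$ by $EV$, with $V$ orthogonal, replaces $Y$ by $YV$.

A $k$-channel denoiser is any measurable map $D:\R^{N\times k}\to\R^{N\times k}$. If $k$ divides $r$ and $V=(U_1,\dots,U_{r/k})$ with $U_l\in\St_{r,k}$, denoising in the basis $V$ gives
\begin{equation}\label{eq:basis}
\widehat Z_V=\sum_{l=1}^{r/k}D(YU_l)U_l^\top .
\end{equation}

\subsection{Gaussian eigenimages}

Our main upper bound allows an arbitrary fixed $Z$. The other theorems use the following model, or its variant with unequal variances.
\begin{itemize}
\item[(A1)] The columns of $Z$ are independent with law $N(0,C)$ and are independent of $W$. The covariance $C\succeq0$ is unknown.
\end{itemize}
The matrix $C$ represents the spatial structure of the scene, as in Gaussian mixture priors~\cite{zoran}. This model is natural when the same denoiser is to be used in every basis. Indeed, an infinite sequence of random images whose finite sections have laws invariant under spectral rotations is a mixture of such models~\cite{dawid}.

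Put $\Sigma=C+\sigma^2I$ and $A=C\Sigma^{-1}$. An oracle that knows $C$ uses the Wiener filter $AY=\E[Z\mid Y]$. Every estimator $\widehat Z$, randomized or not, satisfies
\[
\E\|\widehat Z-Z\|_F^2=\E\|AY-Z\|_F^2+\E\|\widehat Z-AY\|_F^2 .
\]
We call the last term the \emph{regret} of $\widehat Z$.

\subsection{Linear and nonlinear parts of the error}

To cover fixed and Gaussian eigenimages together, we consider data $Y$ and a target $T$ as follows.
\begin{itemize}
\item[(A2)] $Y=M+\Gamma G$ and $T=M'+\Gamma'G$ for deterministic $M,M'\in\R^{N\times r}$ and $\Gamma,\Gamma'\in\R^{N\times N}$. The error function
\[
h(U,g)=D(MU+\Gamma g)-M'U-\Gamma'g
\]
is square integrable.
\end{itemize}
Then $h(U,GU)=D(YU)-TU$. For a fixed $Z$, we take $Y=Z+\sigma G$ and $T=Z$. Under (A1), we take $Y=\Sigma^{1/2}G$ and $T=AY$.

Let $\Pi$ be the orthogonal projection in $L^2$ onto
\[
\cL=\{(U,g)\mapsto BU+Jg:\ B\in\R^{N\times r},\ J\in\R^{N\times N}\}.
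\]
We define the \emph{linear part} and the \emph{nonlinear part} of the error by
\begin{equation}\label{eq:ab}
a=\frac1k\|\Pi h\|^2,\qquad b=\frac1k\|h-\Pi h\|^2 .
\end{equation}
Thus $a+b$ is the mean squared error per channel. For a uniformly random $V$, the estimator \eqref{eq:basis} has error exactly $r(a+b)$.

Under (A1), the function $h$ does not depend on $U$. Then $a=a(D,C)$ and $b=b(D,C)$ do not depend on $r$, and every fixed basis has regret $r(a+b)$. In this case, $b=0$ if and only if $D$ agrees almost everywhere with a linear spatial filter.

\section{Spectrally Averaged Plug-and-play Denoiser}\label{sec:method}

In this section, we define the averaged denoiser and check that it can be used in the PnP-PBCD method.

For an orthogonal $V\in\R^{r\times r}$, let $V_l\in\St_{r,k}$ consist of $k$ cyclically consecutive columns of $V$, starting from the $l$-th one. Then $\sum_{l=1}^rV_lV_l^\top=kI_r$. We set
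\begin{equation}\label{eq:sweep}
\cD_V(Y)=\frac1k\sum_{l=1}^rD(YV_l)V_l^\top ,
\end{equation}
which equals \eqref{eq:basis} when $k=1$. Algorithm~\ref{alg} averages this map over random bases.

\begin{algorithm}[H]
\caption{Spectrally averaged denoiser}\label{alg}
\begin{algorithmic}[1]
\STATE Draw independent Haar distributed orthogonal matrices $V^1,\dots,V^m$;
\STATE Compute $\cD_{V^1}(Y),\dots,\cD_{V^m}(Y)$ by \eqref{eq:sweep};
\STATE Return $\cD_m(Y)=\frac1m\sum_{t=1}^m\cD_{V^t}(Y)$.
\end{algorithmic}
\end{algorithm}

The algorithm calls $D$ exactly $mr$ times. Its mean over the bases is
\[
\cD_\infty(Y)=\frac rk\,\E_U\big[D(YU)U^\top\big].
\]
The map $Y\mapsto(YV_l/\sqrt k)_{l}$ is an isometry, so its adjoint is a contraction. Hence, for all $H_l\in\R^{N\times k}$,
\begin{equation}\label{eq:frame}
\Big\|\frac1k\sum_{l=1}^rH_lV_l^\top\Big\|_F^2\le\frac1k\sum_{l=1}^r\|H_l\|_F^2 .
\end{equation}

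\begin{proposition}\label{prop:prox}
Let $D=\operatorname{Id}-\nabla f$, where $f$ is coercive and $\mathcal C^2$, and $\nabla f$ is $L$-Lipschitz with $L<1$. For any fixed $V^1,\dots,V^m$, the map $\cD_m$ is the proximal operator of a coercive $\frac L{L+1}$-weakly convex function.
\end{proposition}

\begin{proof}
We have $\cD_m=\operatorname{Id}-\nabla\bar f$, where $\bar f(Y)=\frac1{mk}\sum_{t,l}f(YV^t_l)$ is coercive and $\mathcal C^2$. By \eqref{eq:frame} and the isometry above, $\nabla\bar f$ is $L$-Lipschitz. For such a function, \cite[Prop.~1]{hurault2} states that $\operatorname{Id}-\nabla\bar f=\operatorname{prox}_\Phi$ with an $\frac L{L+1}$-weakly convex $\Phi\ge\bar f$.
\end{proof}

Coercivity and weak convexity are the assumptions made on the prior in the convergence analysis of~\cite{liuyu}. The results below concern one application of the denoiser and do not require it to be proximal.

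\section{Risk Analysis of the Averaged Denoiser}\label{sec:analysis}

In this section, we first prove the upper bound. We then prove lower bounds for learned bases and for arbitrary estimators.

\subsection{Upper bound}

We begin with two lemmas. The first bounds random projections of tensors, and the second transfers this bound to error functions.

\begin{lemma}\label{lem:tensor}
Let $P=UU^\top$ and $\kappa=\frac{k(k+2)}{r(r+2)}$. Let $\tau\in(\R^r)^{\otimes n}$, where either $n\ge3$, or $n=2$ and $\operatorname{tr}\tau=0$. Then
\[
\E\|P^{\otimes n}\tau\|_F^2\le\kappa\|\tau\|_F^2 .
\]
\end{lemma}

\begin{proof}
We may assume $k<r$ and $\|\tau\|_F=1$.

First, let $n=2$. By orthogonal invariance,
\[
\E[P_{ii'}P_{jj'}]=c_1\delta_{ii'}\delta_{jj'}+c_2(\delta_{ij}\delta_{i'j'}+\delta_{ij'}\delta_{i'j}),
\]
where $c_2=\E P_{12}^2\ge0$. Since $P_{11}$ has the law $\operatorname{Beta}(\frac k2,\frac{r-k}2)$, we have $c_1+2c_2=\E P_{11}^2=\kappa$. For traceless $\tau$, it follows that
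\[
\E\|P\tau P\|_F^2=c_1+c_2\langle\tau,\tau^\top\rangle\le\kappa .
\]

Next, let $n=3$ and $k=r-1$. Then $P=I-ww^\top$ with $w$ uniform on the sphere. For $1\le i<j\le3$, let $\tau^{ij}$ be $\tau$ with its $i$-th and $j$-th indices exchanged, and let $v_{ij}\in\R^r$ be its contraction over these indices. Put
\[
s=\sum_{i<j}\langle\tau,\tau^{ij}\rangle,\qquad \nu=\sum_{i<j}|v_{ij}|^2 .
\]
Expanding $\langle\tau,P^{\otimes3}\tau\rangle$ and using the second and fourth moments of $w$ gives
\begin{equation}\label{eq:three}
\E\|P^{\otimes3}\tau\|_F^2=1-\frac3r+\frac{3+s+\nu}{r(r+2)}-\E\langle\tau,w^{\otimes3}\rangle^2 .
\end{equation}
The adjoint of $\tau\mapsto(v_{12},v_{13},v_{23})$ maps $(x_1,x_2,x_3)$ to a tensor of squared norm
\[
r\sum_i|x_i|^2+2\sum_{i<j}\langle x_i,x_j\rangle\le(r+2)\sum_i|x_i|^2 .
\]
Therefore $\nu\le r+2$.

The operator $\E P^{\otimes3}$ commutes with permutations of the indices. We may thus treat symmetric tensors and their orthogonal complement separately. On the complement, the sum of the three transpositions has eigenvalues in $\{0,-3\}$, so $s\le0$. The last two terms of \eqref{eq:three} then total at most $\frac{r+5}{r(r+2)}$. For symmetric $\tau$, we have $s=3$, and the sixth moments of $w$ give
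\[
\E\langle\tau,w^{\otimes3}\rangle^2=\frac{6+3\nu}{r(r+2)(r+4)} .
\]
The expression $6+\nu-\frac{6+3\nu}{r+4}$ increases with $\nu$ and equals $r+5$ at $\nu=r+2$. In both cases,
\begin{equation}\label{eq:step}
\E\|P^{\otimes3}\tau\|_F^2\le1-\frac3r+\frac{r+5}{r(r+2)}=\frac{(r-1)(r+1)}{r(r+2)} .
\end{equation}

For general $k$, write $U=U^{(r)}\cdots U^{(k+1)}$ with independent uniform $U^{(j)}\in\St_{j,j-1}$. Since $\|P^{\otimes3}\tau\|_F=\|(U^\top)^{\otimes3}\tau\|_F$, successive applications of \eqref{eq:step} give the bound
\[
\prod_{j=k+1}^r\frac{(j-1)(j+1)}{j(j+2)}=\kappa .
\]
Finally, for $n>3$, we use $\|P^{\otimes n}\tau\|_F\le\|(P^{\otimes3}\otimes I)\tau\|_F$ and apply the case $n=3$ to each slice.
\end{proof}

For a square integrable function $h$ of $(U,g)$, define
\[
(\cT h)(G)=\frac rk\,\E_U\big[h(U,GU)U^\top\big].
\]
Both $\cT$ and $\Pi$ act on each row of $h$ separately.

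\begin{lemma}\label{lem:gap}
Every square integrable $h$, and each of its rows, satisfies
\[
\frac rk\|\Pi h\|^2\le\|\cT h\|^2\le\frac rk\Big(\|\Pi h\|^2+\frac{k+2}{r+2}\,\|h-\Pi h\|^2\Big).
\]
\end{lemma}

\begin{proof}
It suffices to consider one row. For a linear function $\zeta=\beta U+\eta g$, with row vectors $\beta$ and $\eta$, we have $\cT\zeta=\beta+\eta G$. Hence
\[
\|\cT\zeta\|^2=|\beta|^2+r|\eta|^2=\frac rk\|\zeta\|^2 .
\]
Moreover, every square integrable $\varphi:\R^{N\times r}\to\R^{1\times r}$ satisfies
\begin{equation}\label{eq:adjoint}
\E\langle\cT h(G),\varphi(G)\rangle=\frac rk\,\E\langle h(U,GU),\varphi(G)U\rangle .
\end{equation}
Suppose that $\Pi h=0$, and put $\varphi=\cT h$. By \eqref{eq:adjoint}, $\varphi$ is orthogonal to all functions $\beta+\eta G$. By the Pythagorean theorem, it only remains to bound $\|\varphi\|$.

Let $\tau_n\in(\R^N\otimes\R^r)^{\otimes n}\otimes\R^r$ be the Hermite coefficient tensors of $\varphi$, normalized so that $\|\varphi\|^2=\sum_n\|\tau_n\|_F^2$. The orthogonality just proved says that $\tau_0=0$ and that each $r\times r$ slice of $\tau_1$ is traceless. Conditioning a Gaussian vector on an orthogonal projection applies that projection to every Gaussian index of the Hermite tensors~\cite[Chapter~4]{janson}. Also, $|xU|=|xP|$ for every row vector $x$. Applying Lemma~\ref{lem:tensor} for each value of the pixel indices, we obtain
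\[
\E\big|\E[\varphi(G)U\mid U,GU]\big|^2=\sum_{n\ge1}\E\big\|(I\otimes P^{\otimes(n+1)})\tau_n\big\|_F^2\le\kappa\|\varphi\|^2 .
\]
Now \eqref{eq:adjoint} and the Cauchy--Schwarz inequality give $\|\varphi\|^2\le\frac rk\sqrt\kappa\,\|h\|\|\varphi\|$. Thus $\|\varphi\|^2\le\frac rk\cdot\frac{k+2}{r+2}\|h\|^2$.
\end{proof}

\begin{theorem}\label{thm:main}
Assume (A2), and let $a$ and $b$ be given by \eqref{eq:ab}. Then
\[
ra\le\E\|\cD_\infty(Y)-T\|_F^2\le ra+\frac{r}{r+2}(k+2)\,b .
\]
For every finite $m$, Algorithm~\ref{alg} satisfies
\[
\E\|\cD_m(Y)-T\|_F^2\le ra+\Big(k+2+\frac rm\Big)b .
\]
\end{theorem}

\begin{proof}
We have $\cD_\infty(Y)-T=(\cT h)(G)$, so the first claim follows from Lemma~\ref{lem:gap}. Next,
\[
\cD_V(Y)-T=\frac1k\sum_{l=1}^rh(V_l,GV_l)V_l^\top .
\]
Each $V_l$ is uniform on $\St_{r,k}$, so \eqref{eq:frame} gives $\E\|\cD_V(Y)-T\|_F^2\le r(a+b)$. Given $G$, the errors of the $m$ bases are independent with mean $(\cT h)(G)$. Therefore
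\[
\E\|\cD_m(Y)-T\|_F^2\le\Big(1-\frac1m\Big)\|\cT h\|^2+\frac{r(a+b)}m ,
\]
which proves the second claim.
\end{proof}

\begin{remark}
With $m=r$, that is, with $r^2$ calls, the error is at most $ra+(k+3)b$. The proof also allows $D$ to depend on $U$. It therefore covers a denoiser that is shifted and scaled for each spectral direction.
\end{remark}

\subsection{Lower bound for learned bases}

Next, we show that choosing one basis from the data cannot produce this gain on large images.

\begin{theorem}\label{thm:learned}
Assume (A1), let $k$ divide $r$, and let $r\le N$. Let $D$ be $L$-Lipschitz, and put $\ell=(L+1)\|\Sigma\|_2^{1/2}$. For every measurable choice of an orthogonal matrix $V=V(Y,C)$,
\[
\E\|\widehat Z_V-AY\|_F^2\ge r\Big(\sqrt{a+b}-\ell\big(3+\sqrt{2r\log(3N)}\big)\Big)_+^2 .
\]
\end{theorem}

\begin{proof}
The function $h(g)=D(\Sigma^{1/2}g)-A\Sigma^{1/2}g$ is $\ell$-Lipschitz. For $Q\in\St_{r,k}$, put $F(Q)=\|h(GQ)\|_F$. By orthogonality,
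\[
\|\widehat Z_V-AY\|_F^2=\sum_{l=1}^{r/k}F(U_l)^2\ge\frac rk\min_QF(Q)^2 .
\]
For fixed $Q$, the variable $F(Q)$ is an $\ell$-Lipschitz function of $G$. It is therefore sub-Gaussian about its mean with variance proxy $\ell^2$~\cite[Chapter~5]{blm}. Since $\E F(Q)^2=k(a+b)$, we have $\E F(Q)\ge\sqrt{k(a+b)}-\ell$.

The set $\St_{r,k}$ has an $N^{-1/2}$-net in the Frobenius norm with at most $(1+2\sqrt{kN})^{rk}\le(3N)^{rk}$ points. The expected maximum of $\E F(Q)-F(Q)$ over this net is at most $\ell\sqrt{2rk\log(3N)}$. Passing from the net to $\St_{r,k}$ costs at most $\ell N^{-1/2}\E\|G\|_2\le2\ell$. Hence
\[
\E\min_QF(Q)\ge\sqrt{k(a+b)}-3\ell-\ell\sqrt{2rk\log(3N)} ,
\]
and Jensen's inequality completes the proof.
\end{proof}

\subsection{Minimax optimality}

Lastly, we compare averaging with all estimators. Under (A1), for budgets $a_0,b_0>0$, define
\[
\mathfrak M_r(a_0,b_0)=\sup_{N,\,D}\ \inf_{\widehat Z}\ \sup_{C:\ a(D,C)\le a_0,\ b(D,C)\le b_0}\E\|\widehat Z-AY\|_F^2 .
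\]
The estimator may use complete knowledge of $D$ and unlimited computation. Thus $\mathfrak M_r$ is the smallest regret that can be guaranteed from the two parts of the denoising error.

\begin{theorem}\label{thm:minimax}
The following statements hold.
\begin{enumerate}
\item[(i)] For all $r\ge k$ and $a_0,b_0>0$,
\[
ra_0+kb_0\le\mathfrak M_r(a_0,b_0)\le ra_0+\frac r{r+2}(k+2)\,b_0 .
\]
\item[(ii)] For fixed $k$ and $r\to\infty$, uniformly over $a_0\ge r^{-3/2}b_0>0$,
\[
\mathfrak M_r(a_0,b_0)=ra_0+(k+2-o(1))\,b_0 .
\]
\end{enumerate}
Both statements remain true if $D$ is restricted to the denoisers of Proposition~\ref{prop:prox}.
\end{theorem}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:main}. For the lower bounds, fix an integer $p\ge1$, and put $n=pr$, $d=pk$ and $\delta=n^{-2/5}$. We will let $n\to\infty$, so we assume $\delta\le0.1$.

\emph{Step 1: reduction to blocks.} We partition the pixels into blocks and take $\Sigma=(v/\theta)I$ on each block. Here $v\ge2\sigma^2$ is common to all blocks, while $\theta\in(0,2]$ depends on the block. Then $C\succeq0$. Put $u=\sigma^4/v$, and let $D$ act on each block by
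\[
D(y)=y-\sqrt u\,s(y/\sqrt v),
\]
for a map $s$ specified below. The error function on the block is $\sqrt u\,(\theta x-s(x))$, where $x=g/\sqrt\theta$ and $g$ is restricted to the block. Both $a$ and $b$ are sums over the blocks.

We draw the parameters $\theta$ independently. Let $X$ be the restriction of $Y/\sqrt v$ to a block. On this block, $AY=\sqrt vX-\sqrt u\,\theta X$. The average regret of any estimator is therefore at least the sum over the blocks of
\begin{equation}\label{eq:bayes}
u\,\E\big[\|X\|_F^2\Var(\theta\mid X)\big].
\end{equation}

\emph{Step 2: the nonlinear part.} Take $K_1$ blocks of $p$ pixels, with $|\theta-1|\le\delta$ and
\[
s(x)=\Big(2-\frac{\|x\|_F^2}{d+2}\Big)x .
\]
A direct computation gives
\[
\theta x-s(x)=\theta^{-3/2}\Big[(\theta-1)^2g+\frac{\|g\|_F^2-d-2}{d+2}\,g\Big].
\]
The second term in the brackets is orthogonal to $\cL$ and has squared norm $2d/(d+2)$. The block thus contributes $up(\theta-1)^4/\theta^3$ to $a$ and $2up/((d+2)\theta^3)$ to $b$.

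We now multiply the cubic term of $s$ by a smooth radial cutoff. Then $s$ is the Lipschitz gradient of a smooth coercive function. As the cutoff radius grows, the change in $L^2$ tends to zero uniformly in $\theta$. Since $(1-\delta)^{-3}<1+4\delta$, we can fix the radius so that the two contributions are at most
\[
2up\,\delta^4\qquad\text{and}\qquad\frac{2up(1+4\delta)}{d+2}.
\]
Choose $K_1$ and $u$ with
\begin{equation}\label{eq:K1}
2K_1u=\frac{(k+2/p)\,b_0}{1+4\delta}.
\end{equation}
We take $K_1$ so large that $v=\sigma^4/u\ge2\sigma^2$ and $\sigma^2\operatorname{Lip}(s)/v<1$. These blocks contribute at most $b_0$ to $b$ and at most $a_1:=(d+2)\delta^4b_0$ to $a$.

Give $\theta$ the density $\delta^{-1}\cos^2(\pi(\theta-1)/(2\delta))$, whose Fisher information is $\pi^2/\delta^2$. The $n$ entries of $X$ have Fisher information $n/(2\theta^2)$. The van Trees inequality~\cite{gill} bounds the mean posterior variance from below by the reciprocal of the total mean information. Hence
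\[
\E\Var(\theta\mid X)\ge\Big(\frac n{2(1-\delta)^2}+\frac{\pi^2}{\delta^2}\Big)^{-1}=\frac{2-o(1)}n .
\]
Moreover, $\Var(\theta\mid X)\le\delta^2$ and
\[
\mathbb P\big(\|X\|_F^2<(1-2\delta)n\big)\le\mathbb P\big(\chi_n^2<(1-\delta)n\big)\le e^{-n\delta^2/4}.
\]
Since $n\delta^2\to\infty$, the quantity \eqref{eq:bayes} is at least
\[
u(1-2\delta)\big(2-o(1)-n\delta^2e^{-n\delta^2/4}\big)=(2-o(1))u .
\]
By \eqref{eq:K1}, these blocks force a regret of at least $(k+2/p-o(1))b_0$.

\emph{Step 3: the linear part.} Suppose that $a_1<a_0$. Add $K_2$ blocks of one pixel, with $s(x)=x$ and $\theta=1\pm\gamma$ with equal probabilities. We choose $\gamma\in(0,1)$ by
\[
\frac{K_2u\gamma^2}{1-\gamma}=a_0-a_1 .
\]
These blocks contribute at most $a_0-a_1$ to $a$ and nothing to $b$. Thus every covariance in the support of the prior meets both budgets, and $D$ satisfies the assumptions of Proposition~\ref{prop:prox}.

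Let $K_2\to\infty$ with everything else fixed. Then $\gamma\to0$, and the likelihood ratio between the two values of $\theta$ tends pointwise to one. Hence $\Var(\theta\mid X)/\gamma^2\to1$. By Fatou's lemma, \eqref{eq:bayes} is at least $(1-o(1))ru\gamma^2$. Summing over all blocks, we conclude that
\begin{equation}\label{eq:lower}
\mathfrak M_r(a_0,b_0)\ge r(a_0-a_1)+\Big(k+\frac2p-o(1)\Big)b_0,
\end{equation}
where $o(1)$ depends only on $n$ and $k$.

\emph{Step 4: the two limits.} For (i), let $p\to\infty$ with $r$ fixed, so that $a_1\to0$. For (ii), take $p=1$ and let $r\to\infty$. Then $a_1=(k+2)r^{-8/5}b_0<a_0$ for large $r$, and $ra_1=o(1)b_0$. In both cases, \eqref{eq:lower} gives the claim.
\end{proof}

\section{Applications}\label{sec:applications}

In this section, we consider eigenimages with unequal variances, HSIs with anomalies, and an example in which $a$ and $b$ can be computed.

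\subsection{Eigenimages with unequal variances}

The principal eigenimages of an HSI usually have decreasing variances. We therefore replace (A1) by the following assumption.
\begin{itemize}
\item[(A3)] The columns of $Z$ are independent with laws $N(0,\lambda_jC)$ and are independent of $W$. The numbers $\lambda_1\ge\dots\ge\lambda_r>0$ are known, and $C$ is unknown.
\end{itemize}
The oracle now applies a separate Wiener filter to each column $Y_j$. Let $D_j$ be grayscale denoisers, and put $a_j=a(D_j,\lambda_jC)$ and $b_j=b(D_j,\lambda_jC)$. Denoising the eigenimages separately has regret $\sum_j(a_j+b_j)$.

To improve on this, we degrade the cleaner eigenimages to the level of the $j$-th one. Let $Y^{(j)}$ have the columns
\[
\sqrt{\lambda_j/\lambda_i}\;Y_i+\sigma\sqrt{1-\lambda_j/\lambda_i}\;w_i,\qquad i=1,\dots,j,
\]
where the $w_i$ are new independent standard Gaussian images. Let $\widehat Z_j$ be the last column of $\cD_\infty(Y^{(j)})$, computed with $D_j$.

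\begin{theorem}\label{thm:unequal}
Assume (A3), fix $j$, and put $\nu_j=j+\sum_{i>j}(\lambda_i/\lambda_j)^2$.
\begin{enumerate}
\item[(i)] If $D_j$ has finite error, the regret of $\widehat Z_j$ is at most $a_j+\frac3{j+2}\,b_j$.
\item[(ii)] Let $a_0>0$, $b_0\ge2\sigma^2$ and $\varepsilon>0$. There are $N$ and $D_j$ such that every estimator of the $j$-th eigenimage from $Y$ has regret at least $a_0+b_0/(8\nu_j)-\varepsilon$ for some $C$ with $a_j\le a_0$ and $b_j\le b_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The columns of $Y^{(j)}$ are independent with law $N(0,\lambda_jC+\sigma^2I)$, and the last one is $Y_j$. Theorem~\ref{thm:main}, with $r=j$ and $k=1$, bounds the total error by $ja_j+3jb_j/(j+2)$. Since $\cD_\infty$ commutes with permutations of the columns, each column carries a fraction $1/j$ of this error.

(ii) Apply the construction of Theorem~\ref{thm:minimax} to the covariance $\lambda_jC+\sigma^2I$, with
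\[
k=1,\qquad\delta=p^{-2/5},\qquad v=2\sigma^2,\qquad K_1=\lceil b_0/\sigma^2\rceil-1 .
\]
Then $u=\sigma^2/2$ and $b_0/2\le K_1\sigma^2<b_0$. As $p\to\infty$, the $K_1$ blocks contribute $o(1)$ to $a_j$ and eventually less than $b_0$ to $b_j$.

On such a block, $\lambda_jC=(2/\theta-1)\sigma^2I$. The Fisher information about $\theta$ in all $r$ eigenimages is therefore
\[
(1+o(1))\,\frac p2\sum_{i=1}^r\Big(\frac{2\lambda_i}{\lambda_i+\lambda_j}\Big)^2\le(2+o(1))\,p\,\nu_j .
\]
In \eqref{eq:bayes}, the variance is now conditional on all eigenimages, and the squared norm is that of the $p$ entries of the $j$-th one. The argument of Step 2 gives a regret of at least $(1-o(1))u/(2\nu_j)$ per block, and hence at least $(1-o(1))b_0/(8\nu_j)$ in total. The blocks of Step 3 add $a_0-o(1)$.
\end{proof}

Under (A3), separate denoising is thus strictly improved as soon as some $D_j$ with $j\ge2$ is not almost everywhere linear. This holds for every $C$ for which the errors are finite. The total nonlinear error becomes at most $3\log(1+r/2)\max_jb_j$. If $\lambda_j$ decays geometrically, or as $j^{-q}$ with $q>1/2$, then $\nu_j=O(j)$ and the two bounds have the same order.

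\subsection{Residuals at anomalous pixels}

Detectors such as that of~\cite{liuyu} threshold the rows of a residual. An anomaly inside the spectral subspace may be missed if the denoiser absorbs it into the background. Under (A1), the ideal residual is $R^\star=Y-AY=\sigma^2\Sigma^{-1}Y$. When $C$ is known, its $i$-th row is sufficient for testing a single anomaly at pixel $i$. We compare it with $R=Y-\cD_\infty(Y)$.

\begin{theorem}\label{thm:anomaly}
Assume (A1), and let $D$ be $L$-Lipschitz, with $a$ and $b$ computed without anomalies. Let $Y=Z+S+\sigma W$, where the $i$-th row of $S$ is $\xi_is_i$. Assume that the $\xi_i$ are independent Bernoulli variables of mean $\alpha\in(0,\frac12]$, independent of $(Z,W)$. Assume also that the spectra $s_i$ are fixed, with $|s_i|\le\Delta\le\sigma\sqrt r/4$. Then, for both $x=0$ and $x=1$,
\[
\frac1N\sum_{i=1}^N\E\big[|R_{i:}-R^\star_{i:}|^2\,\big|\,\xi_i=x\big]\le c_k\left[\frac{ra+b}N+\Delta^2\Big(\frac{a+b}{N\sigma^2}+(L+1)^2\Big(\alpha+\frac1r\Big)\Big)\right],
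\]
where $c_k$ depends only on $k$.
\end{theorem}

\begin{proof}
Put $\ell=L+1$ and $h_S(U,g)=(D-A)(\Sigma^{1/2}g+SU)$. Then $R^\star-R=(\cT h_S)(G)$ and $\|h_S-h_0\|^2\le\ell^2k\|S\|_F^2/r$. Averaging over $S$ and using Lemma~\ref{lem:gap}, we get
\begin{equation}\label{eq:total}
\begin{split}
\E\|h_S\|^2&\le2k(a+b)+2\ell^2k\alpha N\Delta^2/r,\\
\E\|\cT h_S\|^2&\le2ra+2(k+2)b+2\ell^2\alpha N\Delta^2 .
\end{split}
\end{equation}
Conditioning on $\xi_i=0$ at most doubles the mean of a nonnegative variable. This proves the case $x=0$.

For $x=1$, fix $i$ and all $\xi_{i'}$ with $i'\ne i$. Let $h'$ and $h''$ be the $i$-th row of $h_S$ for $\xi_i=0$ and $\xi_i=1$, respectively. Then
\begin{equation}\label{eq:crude}
\|h''-h'\|^2\le\ell^2k\Delta^2/r .
\end{equation}
We need a better bound on the linear part of $h''-h'$. We have $h''(U,g)=h'(U,g+\mu)$, where $\mu=\Sigma^{-1/2}e_is_iU$ and $e_i$ is the $i$-th coordinate vector. Note that $\|\mu\|_F\le|s_iU|/\sigma$.

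Let $\zeta=\beta U+\eta g$ and $\rho=\exp(\langle\mu,g\rangle-\|\mu\|_F^2/2)$. A change of variables gives
\[
\E\langle h''-h',\zeta\rangle=\E\langle h',\tilde\zeta\rangle,\qquad\tilde\zeta=(\rho-1)\beta U+\big(\rho\,\eta(g-\mu)-\eta g\big).
\]
For fixed $U$, the two terms of $\tilde\zeta$ have second moments
\[
(e^{\|\mu\|_F^2}-1)|\beta U|^2\qquad\text{and}\qquad e^{\|\mu\|_F^2}\big(k|\eta|^2+|\eta\mu|^2\big)-k|\eta|^2 .
\]
Hence $\E_g|\tilde\zeta|^2\le2\omega\,(|\beta U|^2+k|\eta|^2)$, where $\omega=e^{2\|\mu\|_F^2}-1$.

For a unit row vector $w$, the moments of $|wU|^2$ are at most those of $\chi_k^2/r$. With $\delta=\Delta^2/(\sigma^2r)\le1/16$, this gives
\[
\E\omega^2\le\E\big(e^{2\delta\chi_k^2}-1\big)^2\le c_k\delta^2,\qquad\E|\beta U|^4\le3\big(\E|\beta U|^2\big)^2 .
\]
Here and below, $c_k$ may change from line to line. The Cauchy--Schwarz inequality yields $\|\tilde\zeta\|^2\le c_k\delta\|\zeta\|^2$, and therefore $\|\Pi(h''-h')\|^2\le c_k\delta\|h'\|^2$. Combining this with \eqref{eq:crude} and Lemma~\ref{lem:gap}, we obtain
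\[
\|\cT h''\|^2\le2\|\cT h'\|^2+c_k\big(r\delta\|h'\|^2+\ell^2\Delta^2/r\big).
\]
We average over the other $\xi_{i'}$ and sum over $i$. The sums involving $h'$ are at most twice the corresponding bounds in \eqref{eq:total}. Since $r\delta=\Delta^2/\sigma^2$ and $\delta\le1$, the claim follows.
\end{proof}

\begin{remark}
A basis aligned with the anomalies need not have this property. Take $k=1$, $C=\sigma^2I$ and $D(y)=y/2+\operatorname{soft}_t(y/2)$, with entrywise soft thresholding at $t=\sigma r^{1/4}$. Then $(a+b)/(N\sigma^2)\to0$ as $r\to\infty$. For $\Delta=\sigma\sqrt r/4$ and $\alpha\to0$, the bound in Theorem~\ref{thm:anomaly} is $o(\Delta^2)$. An anomaly of size $\Delta$ along a basis vector has an oracle response of about $\Delta/2$ in that coordinate. Separate denoising leaves a response of at most $t=o(\Delta)$ there.
\end{remark}

\subsection{An example with textures}

Let the scene consist of blocks $B$ of $p$ pixels, with $\Sigma=v_BI$ on $B$. The variances $v_B$ are unknown and lie in a fixed bounded subinterval of $[2\sigma^2,\infty)$. Consider the $2$-Lipschitz grayscale denoiser of James--Stein type
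\[
D(y)_B=\Big(1-\frac{p\sigma^2}{|y_B|^2}\Big)_+y_B .
\]
Without the positive part, the error on $B$ is $\sigma^2(1/v_B-p/|y_B|^2)y_B$. This function is orthogonal to $\cL$ and has squared norm $2p\sigma^4/((p-2)v_B)$. The positive part changes it by a function of squared norm at most
\[
\frac{p^2\sigma^4}{(p-2)v_B}\,\mathbb P\big(\chi^2_{p-2}<p/2\big).
\]
Put $B_0=\sum_B2\sigma^4/v_B$. For large $p$, we obtain $b=(1+O(1/p))B_0$ and $a\le e^{-cp}B_0$, with an absolute constant $c>0$.

For comparison, the joint James--Stein rule multiplies all $pr$ entries $Y_B$ of a block by $1-(pr-2)\sigma^2/\|Y_B\|_F^2$. The same computation shows that its regret is exactly $B_0$; see also~\cite{efron}. Suppose that $r\ge2$, $p\gg\log r$ and $N/p\gg r\log N$. Then Theorems~\ref{thm:main} and~\ref{thm:learned} give Table~\ref{tab}. Averaging comes within a factor of $3+o(1)$ of the joint rule, although it has no access to the blocks or to their estimated variances.

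\begin{table}[H]
\centering
\caption{Regret in the texture example.}\label{tab}
\begin{tabular}{l|c}\hline
\textbf{Method}&\textbf{Regret}\\\hline
Grayscale denoiser in any fixed or learned basis&$\ge(1-o(1))\,rB_0$\\
Grayscale denoiser averaged over bases&$\le(3+o(1))\,B_0$\\
Joint $r$-channel James--Stein rule&$B_0$\\\hline
\end{tabular}
\end{table}

\section{Conclusions}\label{sec:conclusions}

Averaging a $k$-channel denoiser over spectral bases pays its nonlinear error on at most $k+2$ eigenimages. For Gaussian eigenimages with a common covariance, a learned basis pays it on essentially all $r$ of them under the conditions of Theorem~\ref{thm:learned}. In the same model, the constant $k+2$ is asymptotically optimal among all estimators when $a\ge r^{-3/2}b$. Averaging also preserves the proximal structure used by the PnP-PBCD method.

The linear part of the error cannot be reduced in the worst case, so the gain is large only when $a$ is small compared with $b$. We have not measured this ratio for trained networks. Our risk bounds assume a known spectral subspace and concern one denoising step, rather than the limit of the PnP-PBCD iterations.

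\end{document}
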